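# How the Tolerance of an Approximate Hessian Governs a Newton-Type Method for Finding the Center of a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaidya's method for finding the center of a polytope with $m$ inequalities performs exact line searches along Newton-type directions, and each term of its Hessian may be wrong by a constant factor $\kappa$. His analysis gives $O(mL)$ steps from a point at distance $e^{-L}$ from the boundary. We fix the polytope, let $L\to\infty$, and take the worst case over the errors and over the polytope, allowing redundant inequalities. The exponent of $m$ then depends on the constant $\kappa$. For $1<\kappa\le1.1$ the number of steps is $\Theta(\sqrt m\,L)$. For $\kappa=30$ the exponent exceeds $1/2$, and for large $\kappa$ it is $1-\Theta(\sqrt{\ln\kappa}/\kappa)$.

## §1. Introduction

Consider a bounded polytope with nonempty interior,
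$$P=\{x:\ s_i(x)=a_i^Tx-b_i\ge0,\ i=1,\dots,m\},\qquad a_i\neq0 .$$
Its center $\omega$ maximizes $F(x)=\sum_i\ln s_i(x)$. Put $f(x)=F(\omega)-F(x)$. A *step with tolerance* $\kappa\ge1$ from an interior point $x\ne\omega$ consists of the following operations.

1. Choose any $\Delta_1,\dots,\Delta_m\in[1/\kappa,\kappa]$ and form $H_a=\sum_i\Delta_i\,a_ia_i^T/s_i(x)^2$.
2. Solve $H_a\xi=\nabla F(x)$.
3. Move to the minimizer of $f$ on the line $x+t\xi$.

For $\kappa=1$ this is a step of Vaidya's algorithm Find-Center [9]. His modified algorithm takes $\kappa=1.1$, so that $H_a^{-1}$ can be maintained by rank-one updates as in [4].

Let $N_\kappa(x)$ be the largest number of steps, over all choices of the $\Delta_i$, taken from $x$ until $f\le1$. Define
$$R(m,\kappa)=\sup_P\ \limsup_{x\to\partial P}\ \frac{N_\kappa(x)}{\ln\bigl(1/\operatorname{dist}(x,\partial P)\bigr)} .$$
The supremum is over systems of at most $m$ inequalities in any dimension, with repeated and redundant inequalities allowed.

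The argument of [9] applies to any constant $\kappa$. It gives $N_\kappa(x)=O(f(x))$, and hence $R(m,\kappa)=O(m)$. In that argument $\kappa$ affects only a constant factor. We shall show that it really affects the exponent.

**Theorem 1.** *For $1\le\kappa\le1.1$, $R(m,\kappa)=O(\sqrt m)$. For each fixed $\kappa>1$, $R(m,\kappa)=\Omega(\sqrt m)$.*

**Theorem 2.** *$R(m,30)=\Omega(m^{0.51})$. Moreover, there are absolute constants $C$ and $\kappa_0$ such that for each fixed $\kappa\ge\kappa_0$,*
$$R(m,\kappa)=\Omega\bigl(m^{1-C\sqrt{\ln\kappa}/\kappa}\bigr)\qquad\text{and}\qquad R(m,\kappa)=O\bigl(m^{1-\sqrt{\ln\kappa}/(24\kappa)}\bigr).$$

Thus at the tolerance used in [9] the bound on $R$ can be improved by a factor of order $\sqrt m$, and by no more. No fixed power of $m$ can be saved for all constant tolerances.

The upper bounds cover every rule for choosing the $\Delta_i$, but they are asymptotic: the number of steps contains an additive term depending on $P$. The lower bounds choose the $\Delta_i$ adversarially, and we do not claim that a particular updating rule produces these choices.

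The closest earlier lower bounds concern Karmarkar's algorithm with exact line search, which is Newton's method in suitable coordinates [2]. Anstreicher [1] gave problems that need $\Theta(\ln(m/\epsilon))$ iterations to reach accuracy $\epsilon$. Powell [7] gave problems on which the number of iterations is proportional to $m$. Both use exact directions. Short-step path following reaches the center in $O(\sqrt m\,L)$ steps for large $L$ [6], but it controls the distance to a path, which the present method does not.

We borrow several ideas. Directions near the boundary are analyzed through the nearly active inequalities in [5, 8]. Slacks are grouped at large gaps in [10]. Repeated inequalities are used to slow down an interior method in [3].

## §2. Behavior of the Method Near the Boundary

A *move* is an ordered pair of interior points $x,x'$. Write
$$\rho_i=s_i(x')/s_i(x),\qquad u_i=\rho_i-1 .$$
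Let $I$ be an interval of positive numbers. The move is *$I$-admissible* if there are *weights* $w_i\in I$ such that the *multipliers* $y_i=1-w_iu_i$ satisfy
$$\sum_i y_i\,\frac{a_i}{s_i(x)}=0. \tag{1}$$
The *push* of the move is $\sum_i(1-1/\rho_i)$.

**Lemma 1.** *A move from $x\neq\omega$ is a step with tolerance $\kappa$ if and only if its push is zero and it is $[1/U,\kappa^2/U]$-admissible for some $U>0$. Every move to $\omega$ has push zero and satisfies (1) with $w_i=1/\rho_i$.*

For the upper bounds, scale the inequalities so that the *depths* $\ell_i=-\ln s_i(x)$ are at least 1 throughout $P$. This changes neither $f$ nor the method. A step from depths $\ell$ to depths $\ell'$ decreases $f$ by $G=\|\ell\|_1-\|\ell'\|_1$. The next lemma says that $G$ is large when the depth is spread over many inequalities, and that the depth can become concentrated only at a limited rate.

**Lemma 2.** *Assume either*

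* *$\kappa=1.1$, $p=3$, $q=3/2$, $\varepsilon=1/4$; or*
* *$\kappa\ge60$, $p=4/3$, $q=4$, $\varepsilon=5\kappa/\sqrt{\ln\kappa}$.*

*There is $L_0=L_0(P,\kappa)$ such that every step from a point with $\|\ell\|_\infty\ge L_0$ satisfies*
$$\|\ell'\|_p\,\|\ell'\|_1^{\varepsilon}\le\|\ell\|_p\,\|\ell\|_1^{\varepsilon},\qquad G\ge\frac1{10\kappa^2}\left(\frac{\|\ell\|_1}{\|\ell\|_p}\right)^{q/2}.$$

The upper bounds of both theorems follow from this lemma. Let $L$ be the initial value of $\|\ell\|_\infty$, so that $L\le\ln(1/\operatorname{dist}(x,\partial P))+O(1)$. Put $\sigma=\|\ell\|_1/(mL)\in(0,1]$. Until $\|\ell\|_\infty$ first falls below $L_0$ we have $\|\ell\|_p\,\sigma^\varepsilon\le m^{1/p}L$. Therefore
$$G\ge\frac{\max\{1,\sqrt m\,\sigma^{b}\}}{10\kappa^2},\qquad b=\frac{q(1+\varepsilon)}2 .$$
A step decreases $\sigma$ by $G/(mL)$, and this bound on $G$ is nondecreasing in $\sigma$. So the number of these steps is at most
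$$10\kappa^2\,mL\int_0^1\frac{d\sigma}{\max\{1,\sqrt m\,\sigma^b\}} .$$
In the first case $b=15/16$, and the integral is at most $16/\sqrt m$. This also covers $\kappa<1.1$, since $R$ is nondecreasing in $\kappa$. In the second case $2\le b\le12\kappa/\sqrt{\ln\kappa}$, and splitting the integral at $m^{-1/(2b)}$ bounds it by $2m^{-1/(2b)}$.

Once $\|\ell\|_\infty<L_0$ we have $f\le mL_0$. By compactness, the decrease in a step is bounded below by a positive constant on $\{1\le f\le mL_0\}$. The number of remaining steps is therefore bounded in terms of $P$ and $\kappa$.

We turn to the lower bounds. The first of them completes Theorem 1.

**Lemma 3.** *For each fixed $\kappa>1$, $R(m,\kappa)=\Omega(\sqrt m)$.*

To go beyond $\sqrt m$ we make the depth concentrate. In a product of polytopes, a move is admissible if it is admissible in each factor, and the pushes add. A factor with many inequalities can leave the boundary slowly, while its positive push balances a factor with fewer inequalities that moves toward the boundary.

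Let $\mu$ be a positive integer and let $\theta_1,\theta_2>0$. A *cell with parameters* $(I,\mu,\theta_1,\theta_2)$ consists of a polytope $Q\ni0$, a linear function $z$ positive on its interior, a vector $\bar x$ with $z(\bar x)=1$, and a number $z_*>0$. The following must hold for every sufficiently small $z_0>0$.

**(a)** There are interior points $x^0=z_0\bar x,\ x^1,\ x^2,\dots$ with $z(x^j)=z_0e^{-j\theta_1}$ such that each *inward move* $x^j\to x^{j+1}$ is $I$-admissible. Denote its push by $-\pi_j$.

**(b)** From each $x^j$, a finite sequence of $I$-admissible moves leads to the center of $Q$. The last of them starts at a point with $z>z_*$. The others, called *outward moves*, have pushes $\pi_j/\mu,\ \pi_{j+1}/\mu,\dots$ in this order, and each increases $\ln z$ by at most $\theta_2$.

**Lemma 4.** *If there is a cell with $\max I/\min I\le\kappa^2$, then $R(m,\kappa)=\Omega(m^\alpha)$, where*
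$$\alpha=\frac{\ln(1+\theta_1/\theta_2)}{\ln(1+\mu)} .$$

**Lemma 5.** *There is a cell with $I=[1/20,40]$, $\mu=100$, $\theta_1=\ln(4/3)$ and $\theta_2=0.03$.*

**Lemma 6.** *Let $K$ be a sufficiently large integer and let $V=300^{K-1}$. There is a cell with $I=[c_1/V,\ c_2V/K]$, $\mu=1$ and $\theta_1/\theta_2\ge1-c_3K/V$. Here $c_1,c_2,c_3$ are positive absolute constants.*

For the cell of Lemma 5 we have $\max I/\min I=800<30^2$ and $\alpha>\ln10.58/\ln101>0.51$.

For large $\kappa$, apply Lemma 6 with the largest $K$ such that $(c_2/c_1)V^2/K\le\kappa^2$. Then $V/\sqrt K=\Theta(\kappa)$ and $K=\Theta(\ln\kappa)$. Lemma 4 gives
$$\alpha\ge\log_2(2-c_3K/V)=1-O(\sqrt{\ln\kappa}/\kappa).$$
This completes Theorem 2.

## §3. Proofs of Lemmas

**Proof of Lemma 1.** The line search gives $x'=x+t\xi$ with $t>0$. The equation $H_a\xi=\nabla F(x)$ is then (1) with $w_i=\Delta_i/t$. With $U=\kappa t$, the allowed range of the $w_i$ is $[1/U,\kappa^2/U]$. The push equals $\nabla F(x')^T(x'-x)$, so it vanishes exactly when $x'$ minimizes $f$ on the line. These identifications also prove the converse.

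If $w_i=1/\rho_i$, then $y_i=1/\rho_i$, and the $i$th term of (1) is $a_i/s_i(x')$. The last assertion now follows from $\nabla F(\omega)=0$. ∎

Three auxiliary lemmas are needed for Lemma 2. Fix $P$ and $\kappa$, and consider a step with $U$, $w_i$, $y_i$ as in Lemma 1. Multiplying (1) by $x'-x$ and using the zero push gives
$$D:=\sum_iu_i=\sum_iw_iu_i^2=\sum_i\frac{u_i^2}{\rho_i},\qquad G=\sum_i\ln\rho_i=\sum_ih(\rho_i), \tag{2}$$
where $h(\rho)=\ln\rho+1/\rho-1\ge0$. Since $\sum_i1/\rho_i=m$ and $\|u\|_2^2/U\le D\le\sqrt m\,\|u\|_2$, we have
$$\rho_i\ge1/m,\qquad\|u\|_2\le U\sqrt m,\qquad|y_i|\le1+\kappa^2\sqrt m. \tag{3}$$

Sort the depths at $x$, and cut the list wherever two consecutive depths differ by at least a number $\Gamma$. The group containing the smallest depth is called *shallow*, and the other groups are called *clusters*. Let $k$ be the total size of the clusters.

Depths in one group differ by at most $m\Gamma$. The smallest depth is bounded on $P$, because the slacks of a bounded full-dimensional polytope cannot all vanish at one point. So $k\ge1$ when $\|\ell\|_\infty$ is large, and we assume this from now on.

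**Lemma 7.** *Let $\zeta=10^{-4}/(m\kappa^2)$. There is $\Gamma=\Gamma(P,\kappa)$ such that every cluster $C$ satisfies*
$$\Bigl|\sum_{i\in C}y_i\Bigr|\le\zeta,\qquad\Bigl|\sum_{i\in C}y_iu_i\Bigr|\le\zeta U .$$

**Proof.** Let $S$ be the set of indices on the deep side of a cut. Let $A_S$ have rows $a_i^T$, $i\in S$, and put $\bar s=\max_{i\in S}s_i\le e^{-\Gamma}$.

If $b_S$ is not in the range of $A_S$, then $\|A_Sx-b_S\|$ is bounded below by a positive constant. There are finitely many sets $S$, so this is impossible for large $\Gamma$. Hence $(s_i)_{i\in S}$ lies in the range of $A_S$. So does $(s_iu_i)_{i\in S}=A_S(x'-x)$.

By (3), these two vectors have preimages of norms $O(\bar s)$ and $O(U\bar s)$, with constants depending only on $P$. Multiply (1) by each preimage. Since $s_j\ge e^\Gamma\bar s$ for $j\notin S$, and the $y_j$ are bounded,
$$\sum_{i\in S}y_i=O(e^{-\Gamma}),\qquad\sum_{i\in S}y_iu_i=O(Ue^{-\Gamma}).$$
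Each cluster is such a set $S$ or the difference of two of them. ∎

We fix this value of $\Gamma$.

**Lemma 8.** *The decrease $G$ satisfies*
$$G\ge\frac{kU}{\kappa^2(2+U)},\qquad G\ge\frac{0.99\,k(\ln U-1)}{\kappa^2},\qquad G\ge\frac{\sqrt k}{5\kappa^2}.$$

**Proof.** By Lemma 7, the sum of $w_iu_i$ over all the clusters is at least $(1-\zeta)k$. By the Cauchy–Schwarz inequality it is at most $(k\kappa^2D/U)^{1/2}$. Thus
$$D\ge0.99\,kU/\kappa^2. \tag{4}$$

Write $h(\rho)=\psi(\rho)(\rho-1)^2/\rho$, where
$$\psi(\rho)=\frac{\rho\ln\rho-\rho+1}{(\rho-1)^2}=\int_0^1\frac{(1-s)\,ds}{1+s(\rho-1)} .$$
The function $\psi$ is convex and decreasing. By (2), the numbers $u_i^2/(\rho_iD)$ sum to 1, and the corresponding mean of the $\rho_i$ is $\|u\|_2^2/D\le U$. Jensen's inequality gives $G\ge D\psi(U)$.

Jensen's inequality applied to the integral gives $\psi(U)\ge1.5/(2+U)$. The explicit formula gives $U\psi(U)\ge\ln U-1$. With (4), these prove the first two bounds.

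If $U\ge1/2$, the third bound follows from the first. If $U<1/2$, some $\rho_i$ is less than $1/2$, so $D\ge w_iu_i^2\ge1/(4U)$. Multiplying this by (4) yields $D\ge\sqrt k/(3\kappa)$, and $\psi(U)\ge0.6$. ∎

Put $g_i=\min\{\ln\rho_i,\ \ln(1+\kappa\sqrt m)\}$. Define a vector $v$ by $v_i=0$ on the shallow group and
$$v_i=\max\Bigl\{0,\ -\frac1{|C|}\sum_{j\in C}g_j\Bigr\}\qquad\text{for $i$ in a cluster $C$.}$$
Thus $v_i$ bounds the increase in the mean depth of the cluster containing $i$.

**Lemma 9.** *In either case of Lemma 2, $\|v\|_p\le0.9\,\varepsilon\,G/k^{1/q}$.*

**Proof.** *Case 1: $\kappa=1.1$.* Put $t=U/\kappa$ and $d_i=u_i/t$, so that $y_i=1-\Delta_id_i$. For a cluster $C$, Lemma 7 gives $\sum_C(1-d_i)y_i\le3\zeta$. Hence
$$\sum_C\Delta_i(1-d_i)^2\le\sum_C(\Delta_i-1)(1-d_i)+3\zeta\le\frac12\sum_C\Delta_i(1-d_i)^2+\frac12\sum_C\frac{(\Delta_i-1)^2}{\Delta_i}+3\zeta .$$
As $(\Delta_i-1)^2/\Delta_i\le0.01/1.1$, it follows that
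$$\sum_C(1-d_i)^2\le0.01|C|+6.6\zeta\le|C|/81. \tag{5}$$

Let $E=\{i\in C:\rho_i<1/2\}$. On $E$ we have $1-d_i>(1+2t)/(2t)$. By (5) and the first bound of Lemma 8,
$$\frac{|E|}{|C|}\le\frac1{81}\cdot\frac{2t}{1+2t}\le\frac{4.4}{81}\cdot\frac Gk\le0.055\,\frac Gk .$$

Next we show that $\sum_{C\setminus E}g_i\ge0$. Let $\tau=\min\{t,1\}$. By (5), at least $77|C|/81$ indices have $d_i\ge1/2$, and for these $g_i\ge\ln(1+\tau/2)\ge0.4\tau$. An index outside $E$ with $g_i<0$ has $d_i<0$ and
$$-g_i\le\min\{2t|d_i|,\ \ln2\}\le\tau(1-d_i)^2 .$$
By (5), the negative terms total at most $\tau|C|/81$ in absolute value, which proves the claim.

For $a\ge0$ we have $e^a-1-a\ge a^2/2+a^3/6+a^4/24\ge a^3/3$. So $\ln^3(1/\rho)\le3h(\rho)$ for $\rho\le1$. Hölder's inequality now gives, for $i\in C$,
$$|C|\,v_i\le\sum_{j\in E}\ln(1/\rho_j)\le|E|^{2/3}\Bigl(3\sum_{j\in C}h(\rho_j)\Bigr)^{1/3}.$$
Cubing, dividing by $|C|^2$ and summing over the clusters, we get $\|v\|_3^3\le3G(0.055\,G/k)^2$. Thus $\|v\|_3\le0.21\,G/k^{2/3}$.

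*Case 2: $\kappa\ge60$.* Since $\ln^2\rho\le2h(\rho)$ for $\rho\le1$, we have $\|v\|_2^2\le2G$. By Hölder's inequality $\|v\|_{4/3}^2\le\|v\|_1\|v\|_2$, so
$$\frac{k^{1/4}\|v\|_{4/3}}G\le\Bigl(\frac{\|v\|_1}G\Bigr)^{1/2}\Bigl(\frac{2k}G\Bigr)^{1/4}. \tag{6}$$
It suffices to bound the right side by $4\kappa/\sqrt{\ln\kappa}$.

*Case 2.1: $U>\sqrt\kappa$.* The second bound of Lemma 8 gives $k/G\le5\kappa^2/\ln\kappa$. Also $\|v\|_1\le\sqrt{2kG}$. So the right side of (6) is at most $(2k/G)^{1/2}\le4\kappa/\sqrt{\ln\kappa}$.

*Case 2.2: $U\le\sqrt\kappa$.* Here $g_i=\ln\rho_i$ by (3). For $\rho=1+u>0$ we claim that
$$u-\ln\rho\le|u|\sqrt{2h(\rho)}\le u^2/U+Uh(\rho)/2 .$$
For $u\ge0$, the first inequality follows from $u-\ln\rho\le u^2/\rho$ and $h(\rho)\ge u^2/(2\rho^2)$. For $u<0$, it follows from $u-\ln\rho\le|u|\ln(1/\rho)$ and $\ln^2\rho\le2h(\rho)$. The second inequality is that of the arithmetic and geometric means.

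Lemma 7 gives $\sum_Cu_i\ge\sum_Cu_i^2/U-\zeta U$. Therefore
$$-\sum_C\ln\rho_i\le\frac U2\sum_Ch(\rho_i)+\zeta U .$$
Since $m\zeta\le G/2$ by Lemma 8, summing over the clusters gives $\|v\|_1\le UG$. By the first bound of Lemma 8, the right side of (6) is at most
$$\bigl(2\kappa^2U(2+U)\bigr)^{1/4}\le(6\kappa^3)^{1/4}\le4\kappa/\sqrt{\ln\kappa}.\qquad∎$$

**Proof of Lemma 2.** Here $O(1)$ and $o(1)$ refer to $\|\ell\|_\infty\to\infty$ with $P$ and $\kappa$ fixed, and are uniform over all steps.

Let $\bar\ell$ be zero on the shallow group and equal to the mean depth on each cluster. Then $\ell-\bar\ell=O(1)$. Also $g=O(1)$ by (3), and $0\le\ell'\le\ell-g$.

Let $c$ be the gradient of the $p$-norm at $\bar\ell$. It is nonnegative, zero on the shallow group and constant on each cluster, and $\|c\|_q=1$. Away from the origin, the gradient of the $p$-norm is continuous and homogeneous of degree zero. Hence
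$$\|\ell'\|_p-\|\ell\|_p\le-c^Tg+o(1)\le c^Tv+o(1)\le\|v\|_p+o(1).$$

By Hölder's inequality $\|\ell\|_1\le k^{1/q}\|\ell\|_p+O(1)$, so
$$k^{1/q}\ge(1-o(1))\,\|\ell\|_1/\|\ell\|_p. \tag{7}$$
The second assertion follows from (7) and the third bound of Lemma 8.

That bound also keeps $G/k^{1/q}$ away from zero. So for large $\|\ell\|_\infty$, Lemma 9 and (7) give $\|\ell'\|_p\le(1+\varepsilon a)\|\ell\|_p$, where $a=G/\|\ell\|_1$. Finally, $\|\ell'\|_1=(1-a)\|\ell\|_1$ and $(1+\varepsilon a)(1-a)^\varepsilon\le1$. ∎

In the constructions we usually specify multipliers satisfying (1). The weights are then $w_i=(1-y_i)/u_i$. We also use the following consequence of convexity. If a polytope contains $0$ and some positive multiple of $\bar x$ is interior, then the distance from $z_0\bar x$ to the boundary is of order $z_0$ as $z_0\to0$.

**Proof of Lemma 3.** Let $\epsilon>0$ be small, and let $W$ be a power of 2 that is large in terms of $\epsilon$. The constants in $O(\cdot)$ are absolute. Put
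$$\delta=W^{-1/2},\qquad t=\delta/\epsilon^2,$$
and let $K$ be the least integer with $(1+\epsilon t)^{K-1}\ge Wt$. For large $W$ we have $t\le\epsilon$ and $K\le\epsilon W$.

Let $(e_{il})$ be a $W\times K$ matrix of signs whose columns are orthogonal and have sum zero. Such columns can be taken from a Sylvester–Hadamard matrix. In the variables $z,x_1,\dots,x_K$, take the inequalities
$$x_l\ge0\quad(l\le K),\qquad z+\delta\sum_le_{il}x_l\ge0\quad(i\le W),\qquad z\le1 .$$
Call the middle ones *flat*. Their normals span the space and their slacks sum to $Wz$, so the polytope is bounded. It has at most $2W$ inequalities.

We use points with $0<z\le1/4$ and $x_l=z\sigma_l$, where the $\sigma_l$ are the numbers $(1+\epsilon t)^{-j}$, $0\le j<K$, in some order. Since $\delta\sum_l\sigma_l\le2\epsilon$, the flat slacks are $z(1+O(\epsilon))$.

A move multiplies $z$ by $1+\tau$, where $t/2\le\tau\le2t$. It replaces the largest ratio $\sigma_r=1$ by $(1+\epsilon t)^{1-K}$, and multiplies the other ratios by $1+\epsilon t$. This permutes the ratios, and $\sum_l|\sigma_l'-\sigma_l|\le2$.

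For the flat inequalities, and for $x_l\ge0$ with $l\ne r$, we therefore have $u_i=\tau+O(\epsilon t)$. For $x_r\ge0$ we have $1/\rho=Wt(1+O(t))$. So the push is $W(\tau-t+O(\epsilon t))$. By continuity it vanishes for some $\tau=t(1+O(\epsilon))$, which we choose.

Give the inequalities $x_r\ge0$ and $z\le1$ the weight $1/t$. Their respective multipliers $y'$ and $y''$ satisfy $0<y'\le2/t$ and $0<y''\le2$. Give the other inequalities $x_l\ge0$ the multiplier $0$. Give the flat inequalities the multipliers
$$y_i=s_i\left(\frac{y''}{W(1-z)}-\frac{y'e_{ir}}{W\delta z}\right)=O(1/W+\epsilon^2).$$
The orthogonality relations give (1), and every weight is $(1+O(\epsilon))/t$. If $\epsilon$ is small in terms of $\kappa$, Lemma 1 shows that the move is a step.

Each step increases $\ln z$ by at most $2t$, and $f>1$ while $z$ is below a fixed positive number. Letting the initial $z$ tend to zero, we get $R(2W,\kappa)\ge1/(2t)=\epsilon^2\sqrt W/2$. ∎

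**Proof of Lemma 4.** Let $Q$ have $r$ inequalities. Take the product of copies $Q_0,\dots,Q_J$ of $Q$. For $i<J$, repeat every inequality of $Q_i$ exactly $\mu(1+\mu)^{J-1-i}$ times. Take the inequalities of $Q_J$ once. The product has $r(1+\mu)^J$ inequalities. For $i<J$, the multiplicity of $Q_i$ is $\mu$ times the total multiplicity of the later factors.

Start every factor at $x^0$. A factor follows (a) until it is released. It then follows (b), and afterwards stays at its center. Release $Q_0$ at the start. For $i<J-1$, release $Q_{i+1}$ at the beginning of the step in which $Q_i$ makes its last move. Stop just before the last move of $Q_{J-1}$.

In each step exactly one factor makes an outward move, and its push cancels the pushes of all the later factors. The earlier factors move to their centers or stay there, with push zero. All these moves are $I$-admissible, so by Lemma 1 we have a run of the method. Throughout the run $z\le z_0$ in $Q_J$, so $f>1$ if $z_0$ is small.

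Let $L_i$ be the value of $\ln(z_*/z)$ in $Q_i$ at its release. This factor makes at least $L_i/\theta_2$ outward moves, and during each of them the later factors move inward. Hence $L_{i+1}\ge(1+\theta_1/\theta_2)L_i$. The run therefore has at least
$$\theta_2^{-1}(1+\theta_1/\theta_2)^{J-1}\ln(z_*/z_0)$$
steps. Take the largest $J$ with $r(1+\mu)^J\le m$, and let $z_0\to0$. ∎

**Proof of Lemma 5.** In the plane put $z=x_1+x_2$, $\bar x=(1,0)$ and $z_*=1/4$. Define $Q$ by
$$8x_1+x_2\ge0,\quad2x_1+x_2\ge0,\quad x_1+2x_2\ge0,\quad x_1+8x_2\ge0,\quad z\le1 .$$
Its center is $(2/5,2/5)$. By symmetry it suffices to describe moves from $(z,0)$.

At that point the first four vectors $a_i/s_i$ are $(1,r_i)/z$, with $r=(\frac18,\frac12,2,8)$. Give the last inequality the weight $1/\rho$. Then (1) becomes
$$\sum_{i\le4}y_i\,(1,r_i)=\beta\,(1,1),\qquad\beta=\frac z{1-z'},$$
where $z'$ is the new value of $z$. One solution is $y^0=(0,\frac{2\beta}3,\frac\beta3,0)$. In the inward and outward moves we have $z\le1/4$ and $0<\beta<1/2$, and the last weight lies in $[1/2,2]$.

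*Inward moves.* Move to $(0,3z/4)$. The first four ratios are $\rho=(\frac3{32},\frac38,\frac32,6)$. Take
$$y=y^0+\left(\tfrac43,\ \tfrac43,\ -\tfrac{41}{12},\ \tfrac34\right).$$
The added vector is orthogonal to $(1,1,1,1)$ and to $r$, so (1) holds. The weights are
$$\tfrac{32}{87},\qquad\tfrac{8(1+2\beta)}{15},\qquad\tfrac{53-4\beta}6,\qquad\tfrac1{20},$$
and all lie in $I$. These four inequalities contribute $-61/6$ to the push, and the last contributes between $0$ and $1/13$. So $10\le\pi_j\le61/6$.

*Outward moves.* Move to $((1+\gamma)z,0)$, where $0.025\le\gamma\le0.03$, and take $y=y^0$. The first four weights lie in $[2/(3\gamma),1/\gamma]\subset I$. The push is
$$\frac{4\gamma}{1+\gamma}-\frac{\gamma z}{1-z'}\in[3.5\gamma,\ 4\gamma].$$
By continuity, $\gamma$ can be chosen to make it equal any of the numbers $\pi_j/100$.

*The last move.* When $z$ first exceeds $1/4$, it is less than $0.26$. The weights $s_i(x)/s_i(\omega)$ of Lemma 1 then lie in $[1/15,4]\subset I$. ∎

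**Proof of Lemma 6.** All implied constants are absolute. Put $B=300$, so that $V=B^{K-1}$. Let $W=3V\lceil V/K\rceil$, which is a multiple of $3^K$. The variables are $x_0,\dots,x_{K-1}$. Put $z=\sum_jx_j$, and let $\mathbf 1$ be the vector of ones. With a number $\delta$ specified below, $Q$ has three kinds of inequalities.

* *Steep:* the $K$ cyclic shifts of $\sum_jB^{-j}x_j\ge0$.
* *Flat:* $\sum_j(1+\delta e_j)x_j\ge0$ for each $e\in\{-1,0,1\}^K$, repeated $W/3^K$ times.
* *Caps:* $W+K$ copies of $z\le1$.

The flat normals span the space and sum to $W\mathbf 1$, so $Q$ is bounded. By cyclic symmetry the center is a multiple of $\mathbf 1$. Maximizing $F$ on that ray gives $\omega=\mathbf 1/(2K)$.

Assign the number $\hat y_i=1/2$ to the steep inequality with $a_{i0}=1/V$, and $\hat y_i=2$ to the other steep inequalities. Define
$$Z_j=\sum_{i\text{ steep}}\hat y_i\,a_{ij}/a_{i0},\qquad0\le j<K .$$
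The ratio $a_{ij}/a_{i0}$ equals $B^{K-j}$ for $j$ of the steep inequalities, and $B^{-j}$ for the rest. Thus for large $K$,
$$Z_1=\frac V2+\frac{2(K-1)}B,\qquad\sum_{j\ne1}Z_j\le2V\sum_{j\ge2}jB^{1-j}+4K\le\frac{Z_1}{16}. \tag{8}$$
Set $\delta=3Z_1/(8W)$. Then
$$\delta=\Theta(K/V),\qquad W\delta^2=\Theta(K).$$
Take $z_*=\delta$ and $\bar x=(1,0,\dots,0)$.

In all inward and outward moves we shall have $x\ge0$, $z\le\delta$ and $z'=z(1+O(\delta))$. Give the caps the weight $1/\rho=\Theta(1)$. They contribute $O(W\delta^2)$ to the push and $-(W+K)\mathbf 1/(1-z')$ to (1). The latter term is cancelled by including in each flat multiplier the summand
$$y_i^0=\frac{(W+K)\,s_i}{W(1-z')}=O(\delta).$$

*Inward moves.* These pass cyclically from one coordinate axis to the next, and multiply $z$ by $1-\delta/2$. By symmetry we need only consider the move from axis $0$ to axis $1$.

Give the steep inequalities the multipliers $\hat y_i$. They contribute $Z_j/z$ to coordinate $j$ of (1). The one with $\hat y_i=1/2$ has $\rho_i=(1-\delta/2)V$ and weight $\Theta(1/V)$. The others have $\rho_i=(1-\delta/2)/B$ and weights in $[1,2]$.

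For the flat inequalities, define $\chi_0(e_0,e_1)$ by the following table.

| | $e_1=-1$ | $e_1=0$ | $e_1=1$ |
|---|---|---|---|
| $e_0=-1$ | $6$ | $0$ | $0$ |
| $e_0=0$ | $2$ | $2$ | $-16$ |
| $e_0=1$ | $2$ | $2$ | $2$ |

Put
$$\chi(e)=\chi_0(e_0,e_1)-4\sum_{j\ne1}\frac{Z_j}{Z_1}e_j,\qquad y_i=y_i^0+(1+\delta e_0)\chi(e).$$
Averaged over $e$, the functions $\chi_0$, $\chi_0e_0$ and $\chi_0e_1$ have means $0$, $0$ and $-8/3$, and $e_j^2$ has mean $2/3$. So $\chi$ has mean $0$, and $\chi e_j$ has mean $-8Z_j/(3Z_1)$ for every $j$. The flat slacks are $z(1+\delta e_0)$. Hence the terms involving $\chi$ contribute
$$-\frac{W\delta}z\cdot\frac{8Z_j}{3Z_1}=-\frac{Z_j}z$$
to coordinate $j$ of (1). This proves (1).

For a flat inequality,
$$u_i=\delta\,(e_1-e_0-\tfrac12)+O(\delta^2),$$
and (8) gives $|y_i-\chi_0|\le1/4+O(\delta)$. In the table, $\chi_0\le0$ if $e_1>e_0$, and $\chi_0\ge2$ otherwise. So $1-y_i$ has the sign of $u_i$, and its absolute value lies in $[1/2,18]$. The flat weights are therefore positive and of order $1/\delta$.

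The flat inequalities contribute $-W\delta/2+O(W\delta^2)$ to the push. The steep ones contribute $O(K)=O(W\delta^2)$. Thus
$$\pi_j=W\delta/2+O(W\delta^2),\qquad\theta_1=-\ln(1-\delta/2)\ge\delta/2 .$$

*Outward moves.* For $\delta/4\le\gamma\le\delta$, let
$$x'=x+\frac\gamma2\Bigl(x+\frac zK\mathbf 1\Bigr),\qquad\text{so that}\quad z'=(1+\gamma)z .$$
Take the multipliers $y_i^0$ for the flat inequalities and $0$ for the steep ones. Then (1) holds.

At a nonnegative point with coordinate sum $z$, the flat slacks are $z(1+O(\delta))$ and the steep slacks lie in $[z/V,z]$. Hence $u_i=\gamma(1+O(\delta))$ for the flat inequalities, and $\gamma/2\le u_i\le\gamma V$ for the steep ones. All the weights lie between $1/V$ and $O(1/\delta)$.

The push is $W\gamma+O(W\delta^2)$. By continuity it can be made equal to any $\pi_j$, with $\gamma=\delta/2+O(\delta^2)$. So we may take $\theta_2=\delta/2+O(\delta^2)$, and then $\theta_1/\theta_2\ge1-O(K/V)$.

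*The last move.* An outward move replaces $x/z$ by a convex combination of $x/z$ and $\mathbf 1/K$, with coefficient at least $\delta/16$ on the latter. If $z_0$ is small, many such moves precede the first point with $z>\delta$. At that point, therefore,
$$z\,\omega\le x\le2Kz\,\omega,\qquad\delta<z\le2\delta .$$
The steep and flat normals are nonnegative, so their weights $s_i(x)/s_i(\omega)$ from Lemma 1 lie in $[\delta,4K\delta]$. The caps have weight $2(1-z)$.

Every weight used lies in $[c_1/V,\ c_2V/K]$ for suitable absolute constants $c_1$ and $c_2$. ∎

## References

[1] K. M. Anstreicher, On the performance of Karmarkar's algorithm over a sequence of iterations, *SIAM J. Optim.* **1** (1991), 22–29.

[2] D. A. Bayer and J. C. Lagarias, Karmarkar's linear programming algorithm and Newton's method, *Math. Programming* **50** (1991), 291–330.

[3] A. Deza, E. Nematollahi, and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Math. Programming* **113** (2008), 1–14.

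[4] N. Karmarkar, A new polynomial-time algorithm for linear programming, *Combinatorica* **4** (1984), 373–395.

[5] N. Megiddo and M. Shub, Boundary behavior of interior point algorithms in linear programming, *Math. Oper. Res.* **14** (1989), 97–146.

[6] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia (1994).

[7] M. J. D. Powell, On the number of iterations of Karmarkar's algorithm for linear programming, *Math. Programming* **62** (1993), 153–197.

[8] T. Tsuchiya, Global convergence of the affine scaling methods for degenerate linear programming problems, *Math. Programming* **52** (1991), 377–404.

[9] P. M. Vaidya, A locally well-behaved potential function and a simple Newton-type method for finding the center of a polytope, in *Progress in Mathematical Programming: Interior-Point and Related Methods*, N. Megiddo (ed.), Springer-Verlag, New York (1989), 79–90.

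[10] S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Math. Programming* **74** (1996), 79–120.
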